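# LadderMuon: Tracking the Polar Factor in Nearly log log κ Matrix Products per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon orthogonalizes its momentum using only matrix products. From a cold start, this takes $\Theta(\log\kappa)$ products at condition number $\kappa$. CacheMuon proposed lowering the cost by reusing work from earlier steps, and we determine how much such reuse can save. Suppose that consecutive Gram matrices agree within a constant factor in the Loewner order. We give a method that computes every polar factor to any fixed spectral accuracy with $(\log\log\kappa)^{1+o(1)}$ products per step, over an unlimited horizon. Conversely, $\Omega(\log\log\kappa)$ products are necessary for every fixed error below one, whatever has been cached, and even if inversions are allowed. For slowly moving sequences, we determine the amortized cost up to a constant factor. The resulting optimizer keeps the stochastic convergence rate of Muon without a staleness assumption.

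## 1 Introduction

Muon moves a weight matrix along the polar factor of its momentum [1]. Implementations compute this factor by polynomial iterations, because matrix products suit accelerators better than factorizations do. For singular values in $[1/\kappa,1]$, these iterations use $\Theta(\log\kappa)$ products [2]. Better coefficients cannot change this order, since each product at most doubles the degree.

Dev et al. [3] observed that an optimizer solves a sequence of related problems. Their method, CacheMuon, stores a left transform $Q$ that orthogonalized an earlier momentum. It applies $Q$ until a residual test fails, and then solves from scratch. Their analysis assumes that the cache stays accurate and gives no bound on the number of fresh solves. If the input keeps moving by a constant relative amount per step, accuracy requires a fresh solve every few steps, and the cost remains $\Theta(\log\kappa)$.

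One would like to update the cache instead of discarding it. The obstacle is that the polar factor cannot be preconditioned as an inverse can. Even when $QX$ is well conditioned, orthogonalizing it gives $\operatorname{polar}(QX)$, which differs from $\operatorname{polar}(X)$ by a rotation. An orthogonality residual does not detect this rotation.

We therefore use cached transforms only through $Q^\top Q$, in which the rotation cancels. That matrix approximates the inverse Gram matrix, which suffices for one step of the scaled Newton iteration. Each such step takes the square root of the condition number. Hence a ladder of
$$K:=\lceil\log_2\log_2\kappa\rceil$$
caches reaches the polar factor. Newton steps do not expand relative distances, so every cache in the ladder is cheap to repair.

Our contributions are as follows. Here $d$ bounds the relative drift per step, defined in Section 3, and the accuracy is fixed.

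- **An exponential saving.** For $d=O(1)$, we track the polar factor with $O(K\log\log K)$ products per step (Theorem 4.2). A cold start needs $\Theta(2^K)$.
- **A lower bound for every cache.** A relative perturbation of size $20/K$ forces $\Omega(K)$ products or inversions, even after unlimited precomputation (Theorem 5.3).
- **The amortized complexity.** For $d\le K^{-1/2}$, the optimal number of products per step is $\Theta(1+\min\{dK^2,K\})$ (Theorem 5.5).
- **A guarantee for Muon.** LadderMuon converges under smoothness and bounded variance alone (Theorem 4.3). For wide layers with Gaussian noise, its drift is bounded independently of the conditioning (Proposition 4.4).

## 2 Related Work

**Polynomial iterations.** Polar Express finds optimal compositions of polynomials for a given spectral interval [2]. Other methods adapt the coefficients to the input [4, 5]. These works accelerate a single solve. We count the same operation, the matrix product, and avoid the degree barrier by carrying matrices between solves.

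**Rational iterations.** Scaled Newton and Zolotarev iterations need only $O(K)$ steps, but each step contains an inversion or a factorization [6, 7, 8]. Refining an approximate inverse by products is also classical [9]. Our upper bound combines these two ideas. Its new ingredient is that all the Newton inverses can be warm-started together, with errors that accumulate benignly across levels and not at all across time.

**Temporal reuse.** The closest work is CacheMuon [3], from which we take the cached left transform and the idea of a residual test. Che [10] bounds the loss caused by stale coordinate maps in a weighted spectral oracle. PSGD [11] updates preconditioners multiplicatively online. We know of no earlier product-only tracking guarantee with $o(\log\kappa)$ cost at constant drift, and no lower bound that permits arbitrary caches.

**Relative perturbation theory.** Li [12] proved Frobenius-norm bounds for multiplicative perturbations of the polar factor that do not involve $\kappa$. In the spectral norm, triangular truncation introduces logarithms [13, 14]. They appear in Mathias's bound for the square root [15] and in the operator modulus of continuity of the absolute value [16]. Lemma B.1 is a version of this known phenomenon. Our lower bound combines it with a resisting-oracle argument in the style of Nemirovski and Yudin [17].

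## 3 Method

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_{\rm tr}$ for the trace norm. Let $n\le m$ and $\kappa\ge16$, so that $K\ge2$. Let $\mathcal X_\kappa$ be the set of real $n\times m$ matrices whose $n$ singular values lie in $[1/\kappa,1]$. The polar decomposition is $X=PU$, where $P=(XX^\top)^{1/2}$ and $U=\operatorname{polar}(X)$. An output is *$\delta$-accurate* if its spectral distance from $U$ is at most $\delta$.

The *drift* between two matrices of full row rank is
$$d(X,\tilde X):=\max_{z\ne0}\left|\log\frac{\|z^\top X\|}{\|z^\top\tilde X\|}\right|.$$
It is half the Thompson distance between their Gram matrices. Thus $d(X,\tilde X)\le d$ means
$$e^{-2d}\tilde X\tilde X^\top\preceq XX^\top\preceq e^{2d}\tilde X\tilde X^\top .$$
Drift satisfies the triangle inequality and is unchanged by a common invertible left factor. If $QX$ and $Q\tilde X$ are both $\delta$-accurate, then $d(X,\tilde X)\le\log\frac{1+\delta}{1-\delta}$. So bounded drift holds on every cache hit covered by the analysis in [3].

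### 3.1 Scaled Newton

The Newton step $X\mapsto X+(XX^\top)^{-1}X$ preserves the polar factor and sends each singular value $s$ to $s+1/s$. Given a square matrix $Q$ with $QXX^\top Q^\top\approx I$, we use the inexact step
$$X^+=\frac{2}{3\sqrt r}\,(I+Q^\top Q)X. \tag{1}$$
The scaling takes singular values in $[1/r,r]$ into $[r^{-1/2},r^{1/2}]$.

### 3.2 The Ladder

Set
$$r_k=2^{2^{K-k}},\qquad \gamma=\frac{\delta}{8K^2}.$$
The routine Ladder (Algorithm A.2) stores $Q^{(0)},\dots,Q^{(K-1)}$ and starts from $X^{(0)}=X$. At level $k$, it runs Newton–Schulz on $Q^{(k)}X^{(k)}$ to bring the residual below $\gamma$, and multiplies the correction into $Q^{(k)}$. It then applies (1) with $r=r_k$ to obtain $X^{(k+1)}$. The last matrix has singular values in $[1/2,2]$ and is orthogonalized directly.

### 3.3 LadderMuon

Let $g_t$ be a stochastic gradient, and let $M_t=\beta M_{t-1}+(1-\beta)g_t$ with $M_0=0$. Put $\bar M_t=M_t/\|M_t\|_F$, or $\bar M_t=0$ if $M_t=0$. To allow rank deficiency, we give Ladder the damped input
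$$X_t=\tfrac12\left[\,\bar M_t\quad \tfrac{\delta}{n}I\,\right],\qquad \kappa=2n/\delta .$$
The probe in Section 5 supplies a bound on the drift. We let $\hat D_t$ be the first $m$ columns of the output and set $W_{t+1}=W_t-\eta\hat D_t$.

## 4 Convergence Analysis

We first show that a small residual makes step (1) reliable at any condition number.

**Proposition 4.1 (An inexact Newton step).** *Let $2\le r\le2^{2^K}$ and $\gamma\le1/32$. Suppose $X$ has singular values in $[1/r,r]$ and $\|QXX^\top Q^\top-I\|\le\gamma$. Then:*

1. *The singular values of $X^+$ lie in $[r^{-1/2},r^{1/2}]$.*
2. *$\|\operatorname{polar}(X^+)-\operatorname{polar}(X)\|\le4K\gamma$.*
3. *If $(\tilde X,\tilde Q)$ satisfies the same hypotheses, then $d(X^+,\tilde X^+)\le d(X,\tilde X)+3\gamma$.*

**Theorem 4.2 (Tracking).** *Let $\delta\in(0,1)$, and let $X_1,X_2,\ldots\in\mathcal X_\kappa$ be arbitrary. At each step $t\ge2$, give Ladder a number $d\ge d(X_t,X_{t-1})$. Then every output $\hat Q_tX_t$ is $\delta$-accurate, and step $t$ uses*
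$$O\Big(\min\{dK,\log\kappa\}+K\log\log(8K/\delta)\Big)$$
*products, with $d=\infty$ at the first step. For fixed $\delta$ and $d\le K^{-1/2}$, it uses $O(K)$ products.*

*Remark.* The accuracy guarantee is equivalent to $\|\hat Q_t(X_tX_t^\top)^{1/2}-I\|\le\delta$, so Ladder also tracks the inverse square root. On symmetric inputs it tracks the matrix sign.

**Assumptions.** For optimization, let $F$ be bounded below and assume the following.

**(A1)** $\|\nabla F(W)-\nabla F(W')\|_{\rm tr}\le L\|W-W'\|$.

**(A2)** $g_t=\nabla F(W_t)+\zeta_t$, where, conditionally on the past, $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|_F^2\le\sigma^2$.

Write $e_t=\|M_t-\nabla F(W_t)\|_{\rm tr}$, $\Delta_1=F(W_1)-\inf F$ and $d_t=d(X_t,X_{t-1})$.

**Theorem 4.3 (Convergence and cost of LadderMuon).** *Fix $\delta\in(0,1/8]$ and $\beta\in[0,1)$. Under (A1) and (A2),*
$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla F(W_t)\|_{\rm tr}\le\frac1{1-2\delta}\left[\frac{\Delta_1}{N\eta}+\frac{2\mathbb Ee_1}{N(1-\beta)}+\frac{2\beta L\eta(1+\delta)}{1-\beta}+2\sigma\sqrt{n(1-\beta)}+\frac{L\eta}{2}(1+\delta)^2\right].$$
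*Each step $t\ge2$ uses at most $(1+d_t)(\log\log n)^{1+o(1)}$ products, and no step uses more than $O(\log n)$.*

*Remark.* Taking $\eta=N^{-3/4}$ and $1-\beta=N^{-1/2}$ gives the $O(N^{-1/4})$ rate of [3]. Here fast motion of the momentum affects only the cost, and never the guarantee.

The next result gives a setting with bounded drift. It places no restriction on the condition number of $S_t$.

**Proposition 4.4 (Noise bounds the drift).** *Let $m\ge3n$ and $\beta\in(0,1)$. Suppose $g_t=S_t(H_t+Z_t)$, where $Z_t$ has independent $N(0,1/m)$ entries and is independent of the past. Suppose $H_t$ and the invertible matrix $S_t$ are determined by the past, with $\|H_t\|\le\mu$ and $\|S_{t-1}^{-1}S_t\|\le s$ for some $s\ge1$. Then for each $t\ge2$, with probability at least $1-3e^{-m/200}$,*
$$\tfrac12d_t\le d(M_t,M_{t-1})\le\log\frac{1+8s(\mu+2)}{\beta}.$$

The proofs are in Appendix B.

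## 5 Complexity and Implementation

**Practical trigger.** The drift need not be known in advance. Using the cache from step $t-1$, form $C=Q^{(0)}X_tX_t^\top Q^{(0)\top}$. For $b=1,2,4,\dots$, let $p$ be the least power of two that is at least $2e^{4b}\log 2n$. Use repeated squaring to test whether
$$\|(I-e^{-2b}C)^p\|_F\le\frac1{2n},$$
and return $b+1$ at the first success.

**Proposition 5.1 (Certified probe).** *The probe returns a number in $[d_t,\,2d_t+3]$. It uses $O(d_t+\log(2+d_t)\log\log4n)$ products.*

**Reuse without repair.** When the drift is very small, the last transform can be applied unchanged, as in CacheMuon.

**Proposition 5.2 (Error of a stale transform).** *Let $X,\tilde X\in\mathcal X_\kappa$ with $d(X,\tilde X)\le1/4$. If $Q\tilde X$ is $\epsilon$-accurate and $\epsilon\le1$, then*
$$\|QX-\operatorname{polar}(X)\|\le\epsilon+6K\,d(X,\tilde X).$$

**Lower bounds.** A *program* is a fixed sequence of matrix operations. Transposes and linear combinations are free, and each product costs one. A program may use any number of arbitrary constant matrices, of any sizes. These constants represent the cache.

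**Theorem 5.3 (No cache beats $\log\log\kappa$).** *Let $K\ge225$. There is a positive diagonal matrix $P$ of order $2^{K-1}<\log_2\kappa$ such that*
$$\mathcal B:=\{P(I+G):\|G\|\le20/K\}\subset\mathcal X_\kappa$$
*and the following holds. For every $\delta<1$, a program that is $\delta$-accurate on $\mathcal B$ has cost at least*
$$\frac{(1-\delta)^2}{45}K-5 .$$
*This remains true if inversions are allowed at unit cost.*

*Remark.* The zero matrix has error one, so the theorem covers every nontrivial accuracy. It also shows that no cache improves the order of the scaled Newton iteration. The proof produces an input $Y\in\mathcal B$ whose cached candidate $P^{-1}Y$ has residual $O(1/K)$, yet lies at distance $2-o(1)$ from $\operatorname{polar}(Y)$. Hence the factor $K$ in Proposition 5.2 is necessary.

The next result treats two richer models.

**Proposition 5.4 (Adaptive coefficients and free linear maps).** *Fix $\delta<1$, let $K$ be large, and consider programs without inversions.*

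1. *There is a single input $Y_1\oplus\dots\oplus Y_\ell$, with all $Y_i\in\mathcal B$, on which every $\delta$-accurate program with constants of the form $I_\ell\otimes C$ needs $\Omega(K)$ products.*
2. *If all linear maps of matrices are free, $\delta$-accuracy on $\{P(I+G):\|G\|\le1/2\}$ still needs $\log_2K-O(1)$ products.*

In part 1, the permitted constants include every matrix function of the previous input $I_\ell\otimes P$. Since the hard input is fixed first, the coefficients and branches may depend on it arbitrarily. This covers normalization and residual tests.

**Amortized cost.** A *tracker* is a program without inversions that reads $X_1,\dots,X_N$ in order and produces each output before reading the next input. It must be $\delta$-accurate on all sequences in $\mathcal X_\kappa$ whose consecutive drift is at most $d$. Let $\mathsf C_N$ be the least cost of a tracker, and put $\mathsf C=\limsup_N\mathsf C_N/N$.

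**Theorem 5.5 (The cost of tracking).** *Fix $\delta\in(0,1)$. Let $\kappa$ be large and $\log_2\kappa\le n\le m$. With constants depending only on $\delta$,*
$$\mathsf C=\Theta\big(1+\min\{dK^2,K\}\big)\qquad\text{for }0<d\le K^{-1/2},$$
*and*
$$\Omega(K+d)\le\mathsf C\le O\big(K\log\log K+\min\{dK,\log\kappa\}\big)\qquad\text{for }K^{-1/2}\le d\le\log\kappa .$$

*Remark.* Constant amortized cost is therefore possible exactly when $d=O((\log\log\kappa)^{-2})$. The proofs are in Appendix C.

## 6 Discussion and Limitations

Our results count products in exact arithmetic. We ran no experiments, and we do not claim that Ladder beats five Newton–Schulz steps at the tolerances now used in training. It stores $K+1$ square matrices, and the constants in the lower bound make that bound purely asymptotic. The lower bounds concern spectral error, so weaker notions of accuracy may be cheaper. Proposition 4.4 does not cover square layers.

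Some gaps remain. At constant drift, the bounds differ by a factor of order $\log\log\log\log\kappa$. At large drift, we do not know whether $dK$ can be replaced by $d+K$. With free entrywise masks, we have only the weaker bound of Proposition 5.4.

## 7 Conclusion

Under bounded relative drift, temporal preconditioning reduces the cost of the polar factor from $\log\kappa$ products to essentially $\log\log\kappa$. A short ladder of caches achieves this by replacing the inversions of a rational iteration. No larger cache can reduce the cost below order $\log\log\kappa$.

## References

1. K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
2. N. Amsel, D. Persson, C. Musco, R. Gower. The Polar Express. arXiv:2505.16932.
3. B. Dev, S. Bohara, M. Takáč, S. Horváth. CacheMuon: Using temporal preconditioning to approximate polar factor. arXiv:2606.16371.
4. S. Yang et al. PRISM: Distribution-free adaptive computation of matrix functions for accelerating neural network training. arXiv:2601.22137.
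5. K. Topollai, A. Choromanska. Cost-free spectral estimation for adaptive Newton–Schulz in matrix optimizers. arXiv:2609.33047.
6. N. Higham. Computing the polar decomposition—with applications. *SIAM J. Sci. Stat. Comput.*, 1986.
7. R. Byers, H. Xu. A new scaling for Newton's iteration for the polar decomposition and its backward stability. *SIAM J. Matrix Anal. Appl.*, 2008.
8. Y. Nakatsukasa, R. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations. *SIAM Review*, 2016.
9. G. Schulz. Iterative Berechnung der reziproken Matrix. *ZAMM*, 1933.
10. T. Che. Second-order Muon done right. arXiv:2608.09763.
11. X.-L. Li. Preconditioned stochastic gradient descent. *IEEE TNNLS*, 2018.
12. R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 1997.
13. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
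14. J. Angelos, C. Cowen, S. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.*, 1992.
15. R. Mathias. A bound for the matrix square root with application to eigenvector perturbation. *SIAM J. Matrix Anal. Appl.*, 1997.
16. A. Aleksandrov, V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.*, 2011.
17. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
18. K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix A. Algorithms

**Algorithm A.1: $\mathrm{NS}(Y,a)$**

1. Let $j\ge0$ be least such that $(1-e^{-4a})^{2^j}\le\gamma$.
2. Set $R\gets e^{-a}I$.
3. Repeat $j$ times: $R\gets\frac12(3I-RYY^\top R^\top)R$.
4. Return $R$.

**Algorithm A.2: $\mathrm{Ladder}(X,d)$**, with $d=\infty$ on the first call

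1. Set $X^{(0)}\gets X$ and $a\gets d+3K\gamma$.
2. For $k=0,\dots,K-1$:
   - If $a<\log r_k$, set $Q^{(k)}\gets\mathrm{NS}(Q^{(k)}X^{(k)},a)\,Q^{(k)}$.
   - Otherwise, set $Q^{(k)}\gets\mathrm{NS}(X^{(k)},\log r_k)$.
   - Set $B_k\gets\frac{2}{3\sqrt{r_k}}(I+Q^{(k)\top}Q^{(k)})$ and $X^{(k+1)}\gets B_kX^{(k)}$.
3. Set $\hat Q\gets\mathrm{NS}(X^{(K)},\log2)\,B_{K-1}\cdots B_0$.
4. Return $\hat QX$ and $\hat Q$.

## Appendix B. Proofs for Section 4

We use two elementary facts. If $Y$ is square and invertible, $UU^\top=I$ and $\|G\|<1$, then
$$\operatorname{polar}(YU)=\operatorname{polar}(Y)U,\qquad d\big(Y(I+G)U,\,Y\big)\le-\log(1-\|G\|). \tag{2}$$

Let $P\succ0$ have eigenvalues $p_i$. In an orthonormal eigenbasis, define
$$\mathcal T_P(H)_{ij}=\frac{p_i}{p_i+p_j}H_{ij},\qquad \mathcal L_P(H)=\mathcal T_P(H)-\mathcal T_P(H)^\top .$$
Norms of these maps are induced by the spectral norm.

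**Lemma B.1.**

1. *The derivative of $h\mapsto\operatorname{polar}(P(I+hH))$ at $0$ is $\mathcal L_P(H)$.*
2. *If $\log\operatorname{cond}(P)\le\ell$ and $\ell\ge1$, then $\|\mathcal T_P\|\le1+\frac1\pi\log\ell$.*
3. *$\|\mathcal L_P-\mathcal L_{\tilde P}\|\le d(P,\tilde P)$.*
4. *If $\operatorname{cond}(P)\le2^{2^K}$ and $\|G\|\le1/2$, then $\|\operatorname{polar}(P(I+G))-I\|\le4K\|G\|$.*

*Proof.* (1) The polar decomposition is smooth on invertible matrices. Differentiating it gives $PH=\dot P+P\Omega$, with $\dot P$ symmetric and $\Omega$ skew. Subtracting the transpose gives $P\Omega+\Omega P=PH-H^\top P$. The solution is $\Omega=\mathcal L_P(H)$.

(2) Apply the standard integral
$$\int_0^\infty\frac{\sin\omega x}{\sinh\pi\omega}\,d\omega=\frac12\tanh\frac x2$$
with $x=\log(p_i/p_j)$. Writing $\phi(\omega)=P^{i\omega}HP^{-i\omega}$, we obtain
$$\mathcal T_P(H)=\frac H2+\int_0^\infty\frac{\phi(\omega)-\phi(-\omega)}{2i\sinh\pi\omega}\,d\omega. \tag{3}$$
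Here $\|\phi\|=\|H\|$ and $\|\phi'\|=\|[\log P,H]\|\le\ell\|H\|$. Splitting the integral at $1/\ell$ and $1$ gives
$$\|\mathcal T_P\|\le\frac12+\int_0^\infty\frac{\min\{1,\omega\ell\}}{\sinh\pi\omega}\,d\omega\le\frac12+\frac1\pi+\frac{\log\ell}{\pi}+0.03 .$$

(3) Let $d=d(P,\tilde P)$. Operator monotonicity of the logarithm gives $\|\log P-\log\tilde P\|\le d$. Hence $\|P^{i\omega}-\tilde P^{i\omega}\|\le|\omega|d$. By (3),
$$\|\mathcal T_P-\mathcal T_{\tilde P}\|\le2d\int_0^\infty\frac{\omega\,d\omega}{\sinh\pi\omega}=\frac d2 .$$

(4) For $s\in[0,1]$, write $P(I+sG)=P_sU_s$. By (2) and part 1,
$$\dot U_s=\mathcal L_{P_s}(H_s)U_s,\qquad H_s=U_s(I+sG)^{-1}GU_s^\top .$$
We have $\|H_s\|\le2\|G\|$ and $\log\operatorname{cond}(P_s)\le\log3+2^K\log2\le2^K$. Part 2 gives $\|\mathcal L_{P_s}\|\le2(1+K\log 2/\pi)\le2K$. Integrating over $s$ proves the claim. ∎

**Lemma B.2.** *Suppose $Y$ has singular values in $[e^{-a},e^a]$, and let $R=\mathrm{NS}(Y,a)$. Then*
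$$\|RYY^\top R^\top-I\|\le\gamma,\qquad\|RY-\operatorname{polar}(Y)\|\le\gamma .$$
*The number of iterations is at most $1+6a+\log_2\log(1/\gamma)$. It is also at most any $j$ for which $(4a)^{2^j}\le\gamma$.*

*Proof.* The iteration preserves singular vectors. It maps each singular value $y\in(0,1]$ of $RY$ to $y(3-y^2)/2\in(0,1]$. So $z=1-y^2$ is mapped to $z^2(3+z)/4\le z^2$. Initially,
$$z\le1-e^{-4a}\le\min\{4a,\exp(-e^{-4a})\}.$$
All the claims follow, using $1-y\le z$. ∎

**Proof of Proposition 4.1.** Write $X=PU$ and $E=PQ^\top QP-I$. Since $QP$ is square, $\|E\|=\|QP^2Q^\top-I\|\le\gamma$. Also $Q^\top QX=P^{-1}(I+E)U$. Therefore
$$X^+=\frac2{3\sqrt r}(P+P^{-1})(I+G)U,\qquad G=(I+P^2)^{-1}E,\qquad\|G\|\le\gamma. \tag{4}$$

The eigenvalues of $P+P^{-1}$ lie in $[2,5r/4]$. So the singular values of $X^+$ lie between $\frac43(1-\gamma)r^{-1/2}$ and $\frac56(1+\gamma)r^{1/2}$, which proves part 1. Part 2 follows from (2), (4) and Lemma B.1(4).

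For part 3, let $A=P^2$, $\tilde A=\tilde P^2$ and $d=d(X,\tilde X)$. The inequalities $e^{-2d}\tilde A\preceq A\preceq e^{2d}\tilde A$ also hold for the inverses. Hence they hold for $A+2I+A^{-1}=(P+P^{-1})^2$ and its counterpart, so
$$d(P+P^{-1},\tilde P+\tilde P^{-1})\le d.$$
By (2), the two error factors in (4) add at most $-2\log(1-\gamma)\le3\gamma$. ∎

**Proof of Theorem 4.2.** We prove two statements by induction on $t$, and then on $k$:

- $X_t^{(k)}$ has singular values in $[1/r_k,r_k]$.
- For $k<K$, the updated $Q_t^{(k)}$ has residual at most $\gamma$ on $X_t^{(k)}$.

The first holds at $k=0$ because $r_0\ge\kappa$. It passes to the next level by Proposition 4.1(1).

If level $k$ is computed from scratch, the second statement is Lemma B.2. Otherwise $t\ge2$, and Proposition 4.1(3) at the earlier levels gives
$$d(X_t^{(k)},X_{t-1}^{(k)})\le d+3k\gamma .$$
The singular values of $Q_{t-1}^{(k)}X_{t-1}^{(k)}$ lie in $[e^{-\gamma},e^\gamma]$. Hence those of $Q_{t-1}^{(k)}X_t^{(k)}$ lie in $[e^{-a},e^a]$, and Lemma B.2 applies again. This completes the induction.

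Proposition 4.1(2) and Lemma B.2 now bound the output error by $4K^2\gamma+\gamma\le\delta$.

Level $k$ costs $O(\min\{a,\log r_k\}+\log\log(1/\gamma))$. We have $a\le d+1$ and $\sum_k\log r_k=O(\log\kappa)$, which gives the general cost bound.

Finally, fix $\delta$ and let $d\le K^{-1/2}$. Then $a\le2K^{-1/2}$, so $(4a)^8\le\gamma$ for large $K$. Each level takes at most three iterations, and the last call to NS takes $O(K)$. Bounded values of $K$ are absorbed in the constant. ∎

**Proof of Theorem 4.3.** Theorem 4.2 and Proposition 5.1 give both the accuracy and the cost.

Put $\lambda=\delta/n$. The first block of $\operatorname{polar}(X_t)$ is $D=(\bar M_t\bar M_t^\top+\lambda^2I)^{-1/2}\bar M_t$. If $M_t\ne0$ and $s_i$ are the singular values of $\bar M_t$, then
$$\langle D,\bar M_t\rangle=\sum_i\frac{s_i^2}{\sqrt{s_i^2+\lambda^2}}\ge\|\bar M_t\|_{\rm tr}-n\lambda\ge(1-\delta)\|\bar M_t\|_{\rm tr}.$$
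So in all cases $\|\hat D_t\|\le1+\delta$ and $\langle\hat D_t,M_t\rangle\ge(1-2\delta)\|M_t\|_{\rm tr}$.

The rest is the standard argument, as in [3]. These two inequalities and (A1) give
$$F(W_{t+1})\le F(W_t)-\eta(1-2\delta)\|\nabla F(W_t)\|_{\rm tr}+2\eta e_t+\tfrac12L\eta^2(1+\delta)^2 .$$
The error $E_t=M_t-\nabla F(W_t)$ satisfies
$$E_t=\beta E_{t-1}+\beta\big(\nabla F(W_{t-1})-\nabla F(W_t)\big)+(1-\beta)\zeta_t .$$
Unroll this recursion. Bound the gradient differences by (A1), and the noise by martingale orthogonality and $\|\cdot\|_{\rm tr}\le\sqrt n\|\cdot\|_F$. This gives
$$\mathbb Ee_t\le\beta^{t-1}\mathbb Ee_1+\frac{\beta L\eta(1+\delta)}{1-\beta}+\sigma\sqrt{n(1-\beta)} .$$
Substitute into the descent inequality, sum over $t$, and divide by $N\eta(1-2\delta)$. ∎

**Proof of Proposition 4.4.** For a standard Gaussian $n\times p$ matrix with $p\ge n$, each of the bounds
$$\sigma_{\min}\ge\sqrt p-\sqrt n-x,\qquad\sigma_{\max}\le\sqrt p+\sqrt n+x$$
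fails with probability at most $e^{-x^2/2}$ [18, Theorem II.13]. We take $x=\sqrt m/10$.

Write $M_t=(1-\beta)S_t(B+Z_t)$, where $B$ is determined by the past. Choose $V$, also determined by the past, with $m-n$ orthonormal columns and $BV=0$. Except with probability $e^{-m/200}$,
$$\sigma_{\min}(B+Z_t)\ge\sigma_{\min}(Z_tV)\ge\sqrt{2/3}-\sqrt{1/3}-0.1\ge1/8 .$$
Assume this at steps $t$ and $t-1$, and assume $\|Z_t\|\le2$. Then for every $z$,
$$(1-\beta)\|z^\top g_t\|\le(1-\beta)(\mu+2)\|z^\top S_t\|\le8s(\mu+2)\min\{\|z^\top M_t\|,\|z^\top M_{t-1}\|\}.$$
The momentum recursion and the triangle inequality give the bound on $d(M_t,M_{t-1})$. Frobenius normalization at most doubles the drift, and appending a common block does not increase it. ∎

## Appendix C. Proofs for Section 5

**Proof of Proposition 5.1.** Let $a=\frac12\|\log C\|$. The singular values of $Q^{(0)}X_{t-1}$ lie in $[e^{-\gamma},e^\gamma]$, so $|a-d_t|\le\gamma$. Put $R=I-e^{-2b}C$.

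If $b\ge a$, then $0\preceq R\preceq(1-e^{-4b})I$. Hence $\|R^p\|_F\le\sqrt n\,(2n)^{-2}$, and the test succeeds. So the last $b$ tested is at most $\max\{1,2a\}$.

Conversely, $p\le4e^{4b}\log 2n$, so success implies
$$\|R\|\le\exp(-e^{-4b}/4)\le1-e^{-4b}/5.$$
The eigenvalues of $C$ then lie in $[e^{-2b}/5,\,2e^{2b}]$. Thus $d_t\le b+\frac12\log5+\gamma\le b+1$.

Each test takes $O(b+\log\log4n)$ squarings. Summing over $b$ gives the cost. ∎

**Proof of Proposition 5.2.** Let $\tilde X=\tilde P\tilde U$, so that $\|Q\tilde P-I\|\le\epsilon$. Put $d=d(X,\tilde X)$. The polar decomposition of $\tilde P^{-1}X$ has the form $(I+G)V$, with $\|G\|\le e^d-1\le1.2d$. Therefore
$$\|QX-V\|\le\epsilon(1+\|G\|)+\|G\|\le\epsilon+2\|G\|.$$
By (2) and Lemma B.1(4), $\|\operatorname{polar}(X)-V\|\le4K\|G\|$. The sum is at most $\epsilon+6Kd$. ∎

We now define the hard instance. Put
$$J=2^{K-2},\qquad\Sigma=\operatorname{diag}(2^{i-J-1})_{i=1}^J,\qquad P=\Sigma\oplus\Sigma,\qquad\Lambda=1+\tfrac1\pi\log J .$$
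Then $\Lambda\ge K/5\ge45$. For $\|G\|\le1/2$, the singular values of $P(I+G)$ lie in $[2^{-J-1},3/4]\subset[1/\kappa,1]$. Let
$$u=\mathbf 1/\sqrt J\in\mathbb R^J,\qquad y(\theta)=(u\sin\theta,\;u\cos\theta),\qquad w=y(0).$$

We first show that a short program, applied to one vector, inspects its input in few directions. We then perturb $P$ in the other directions until its polar factor almost reverses $w$.

**Lemma C.1.** *Let $f$ be a program of cost at most $k$, possibly with inversions, that is defined at $P$. For every vector $z$ there is a set $\mathcal Z$ of at most $5^k$ vectors with the following property. If $f$ is defined at $Y$ and*
$$Yx=Y^\top x=Px\qquad\text{for all }x\in\mathcal Z, \tag{5}$$
*then $f(Y)z=f(P)z$.*

*Proof.* We use induction on $k$. For $k=0$, the output is a linear combination of $Y$, $Y^\top$ and a constant. So $\mathcal Z=\{z\}$ suffices, or the empty set if the output is constant.

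For $k\ge1$, write $f=f_0+bg+cg^\top$. Here $g$ is the result of the last charged operation, and $f_0$ has cost at most $k-1$.

Suppose $g=g_1g_2$. Apply the induction hypothesis to $(g_2,z)$ and to $(g_1,g_2(P)z)$. The two resulting sets ensure $g(Y)z=g(P)z$.

Suppose $g=g_1^{-1}$. Apply the hypothesis to $(g_1,z')$, where $z'=g_1(P)^{-1}z$. Then $g_1(Y)z'=z$, and again $g(Y)z=g(P)z$.

Treat $g^\top$ in the same way, and add the set for $(f_0,z)$. This uses at most five sets, each of size at most $5^{k-1}$. ∎

**Lemma C.2.** *Let $q\ge1$ and $\alpha=(4+\frac1\pi\log3q)/\Lambda$. Given at most $q$ prescribed right null vectors and at most $q$ prescribed left null vectors, there is a matrix $H$ with these null vectors such that $\|H\|\le1/\Lambda$ and*
$$\|\mathcal L_P(H)y(\theta)-y'(\theta)\|\le\sqrt{2\alpha}\qquad\text{for all }\theta .$$

*Proof.* We take $H=\begin{pmatrix}0&E\\0&0\end{pmatrix}$. Then
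$$\mathcal L_P(H)=\begin{pmatrix}0&\Gamma\\-\Gamma^\top&0\end{pmatrix},\qquad\Gamma_{ij}=C_{ij}E_{ij},\qquad C_{ij}=\frac1{1+2^{j-i}} .$$
The null-vector conditions hold whenever $E=\Pi_1E\Pi_2$, for suitable orthogonal projections $\Pi_1,\Pi_2$ of corank at most $q$. By trace duality, we can choose such an $E$ with
$$\|E\|\le1/\Lambda,\qquad\langle C,E\rangle=\|\Pi_1C\Pi_2\|_{\rm tr}/\Lambda .$$

Let $T$ be the lower triangular matrix of ones. Since $|C_{ij}-T_{ij}|\le2^{-|i-j|}$, we have $\|C-T\|\le3$. The difference matrix $T^{-1}$ has singular values $2\sin\frac{(2l-1)\pi}{4J+2}$ for $1\le l\le J$. So the $l$-th largest singular value of $T$ is at least $J/(\pi l)$. Since $\Pi_1T\Pi_2-T$ has rank at most $2q$,
$$\|\Pi_1C\Pi_2\|_{\rm tr}\ge\sum_{2q<l\le J}\frac J{\pi l}-3J\ge J\Big(\frac1\pi\log\frac J{3q}-3\Big)=J\Lambda(1-\alpha).$$
Thus $u^\top\Gamma u=\langle C,E\rangle/J\ge1-\alpha$.

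On the other hand, $\Gamma=\mathcal T_\Sigma(E)$, so Lemma B.1(2) with $\ell=J$ gives $\|\Gamma\|\le1$. Hence $\|\Gamma u-u\|^2\le2\alpha$ and $\|\Gamma^\top u-u\|^2\le2\alpha$. The lemma follows from
$$\mathcal L_P(H)y(\theta)-y'(\theta)=\big((\Gamma u-u)\cos\theta,\;-(\Gamma^\top u-u)\sin\theta\big).\qquad∎$$

**Lemma C.3.** *Let $q$ and $\alpha$ be as in Lemma C.2. For every set $\mathcal Z$ of at most $q$ vectors, some $Y\in\mathcal B$ satisfies (5) and*
$$\|\operatorname{polar}(Y)w+w\|\le6\sqrt\alpha .$$

*Proof.* Let $\nu$ be a large integer, and set $h=\pi/\nu$ and $Y_0=P$. Given the polar decomposition $Y_j=P_jU_j$, use Lemma C.2 to choose $H_j$ with
$$H_jU_jx=0,\qquad (P_jx)^\top H_j=0\qquad(x\in\mathcal Z).$$
Set
$$Y_{j+1}=P_j(I+hH_j)U_j=Y_j(I+hU_j^\top H_jU_j).$$
The increment $hP_jH_jU_j$ annihilates $\mathcal Z$ on both sides. So every $Y_j$ satisfies (5).

For $j\le\nu$, we have $Y_j=P(I+G_j)$ with
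$$\|G_j\|\le e^{\pi/\Lambda}-1\le3.5/\Lambda\le20/K .$$
Thus $Y_j\in\mathcal B$, and (2) gives $d(P_j,P)\le4/\Lambda$. Lemmas B.1(3) and C.2 then give
$$\|\mathcal L_{P_j}(H_j)y(\theta)-y'(\theta)\|\le\sqrt{2\alpha}+4/\Lambda^2\le1.5\sqrt\alpha,$$
where we used $\alpha\ge4/\Lambda$ and $\Lambda\ge45$.

By (2), $U_{j+1}=O_jU_j$, where
$$O_j=\operatorname{polar}(P_j(I+hH_j))=I+h\mathcal L_{P_j}(H_j)+O(h^2).$$
For fixed $K$, the remainder is uniform in $j$ and $\nu$, because $(P_j,H_j)$ stays in a compact set on which $P_j$ is invertible. Since $O_j$ is orthogonal,
$$\begin{aligned}\|U_{j+1}w-y((j+1)h)\|&\le\|U_jw-y(jh)\|+\|O_jy(jh)-y((j+1)h)\|\\&\le\|U_jw-y(jh)\|+1.5h\sqrt\alpha+O(h^2).\end{aligned}$$
Now $U_0w=y(0)$ and $y(\pi)=-w$. Summing gives $\|U_\nu w+w\|\le1.5\pi\sqrt\alpha+O(h)$. Take $Y=Y_\nu$ with $\nu$ large. ∎

**Proof of Theorem 5.3.** Let $f$ have cost $k$ and be $\delta$-accurate on $\mathcal B$. Apply Lemma C.1 with $z=w$, and then Lemma C.3 with $q=5^k$. The resulting $Y$ satisfies $f(Y)w=f(P)w$.

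Since $\operatorname{polar}(P)=I$, accuracy at both inputs gives $\|\operatorname{polar}(Y)w-w\|\le2\delta$. Hence $2\le2\delta+6\sqrt\alpha$, and
$$\frac{(1-\delta)^2}9\le\alpha\le\frac{5+k}\Lambda\le\frac{5(5+k)}K .$$
Rearranging proves the theorem. The example in the remark is Lemma C.3 with $q=1$. ∎

**Proof of Proposition 5.4.** (1) Take a dense sequence $Y_1,Y_2,\dots$ in $\mathcal B$. Let $\mathcal F_\ell$ be the set of polynomial maps of degree at most $2^K$ that are $\delta$-accurate at $Y_1,\dots,Y_\ell$. These are decreasing closed subsets of a finite-dimensional space. Since $\mathcal B$ has nonempty interior, evaluation at $Y_1,\dots,Y_\ell$ is injective for large $\ell$. Then $\mathcal F_\ell$ is compact.

The intersection of the sets $\mathcal F_\ell$ lies in the open set of maps whose maximum error on $\mathcal B$ is below $(1+\delta)/2$. By compactness, some $\mathcal F_\ell$ already lies in this open set. Fix that $\ell$.

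A program with constants $I_\ell\otimes C$ acts on every block of $Y_1\oplus\dots\oplus Y_\ell$ by one common program of the same cost. If this cost is at most $K$, the common program computes a map in $\mathcal F_\ell$. Theorem 5.3 with accuracy $(1+\delta)/2$ then applies.

(2) Lemma C.3 with $q=1$ gives $G$ with $\|G\|\le20/K$ and $w^\top\operatorname{polar}(P(I+G))w=-1+o(1)$. If $f$ uses $k$ products, then
$$\varphi(s)=w^\top f(P(I+sG))w$$
is a polynomial of degree at most $2^k$. It is bounded by $2$ for $|s|\le K/40$. Bernstein's inequality gives $|\varphi'|=O(2^k/K)$ on $[0,1]$. But $\varphi(0)-\varphi(1)\ge2-2\delta-o(1)$, so $2^k=\Omega(K)$. ∎

**Proof of Theorem 5.5.** *Upper bounds.* With $d$ fixed, Ladder is a tracker. Theorem 4.2 gives the stated bounds when $d>\delta/(12K)$.

For smaller $d$, call Ladder with accuracy $\delta/2$ once every $\tau=\lfloor\delta/(12Kd)\rfloor$ steps. The drift between calls is at most $\delta/(12K)$, so each call after the first costs $O(K)$. Between calls, output $\hat QX_t$. This costs one product and is $\delta$-accurate by Proposition 5.2. The amortized cost is $O(1+K/\tau)=O(1+dK^2)$.

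*The lower bound $\Omega(\min\{dK^2,K\})$.* Embed the hard instance by $Y\mapsto[\,Y\oplus\frac12I\quad0\,]$. Embedding an input and extracting the output take four products in total. So Theorem 5.3 gives an $\Omega(K)$ bound in dimension $n\times m$.

Let $\tau=\lceil80/(dK)\rceil$, and consider any window of $\tau$ consecutive steps. Feed the tracker the embedded $P$ before the window. At the $j$-th step of the window, feed it the embedded $P(I+jG/\tau)$, where $\|G\|\le20/K$. By (2), the consecutive drift is at most $4\|G\|/\tau\le d$.

Everything computed before the window is a constant. Each input within it is a linear combination of a constant and the last input. So the window is a program that is $\delta$-accurate on the embedded $\mathcal B$, and it contains $\Omega(K)$ products. The instruction sequence is fixed, so we may sum over disjoint windows. This gives $\mathsf C=\Omega(K/\tau)$.

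*The lower bound $1$.* Fix the earlier inputs at $P$. Let the current input be $PO$, where $O$ is a diagonal sign matrix, so the drift is zero. If the step uses no product, the $i$-th diagonal entry of the output is $bp_iO_{ii}+c_i$ for a common scalar $b$. Accuracy for both signs forces $|bp_i-1|\le\delta$ for every $i$. This is impossible for large $\kappa$.

*The lower bound $d-O(1)$.* This is the classical degree argument. Let $1\le d\le\log\kappa$ and $a=e^{-d}$. The inputs $[\operatorname{diag}(x,1,\dots,1)\quad0]$ with $a\le|x|\le1$ lie within drift $d$ of each other. With the earlier inputs fixed, a step with $k$ products yields a polynomial $p$ of degree $D\le2^k$ such that $|p(x)-\operatorname{sign}x|\le\delta$ on this set.

Let $B=\max_{[-1,1]}|p|$. Bernstein's inequality gives $|p'|\le2DB$ on $[-a,a]$, and hence $B\le2+2DBa$. If $Da\le1/4$, then $B\le4$, and
$$2(1-\delta)\le p(a)-p(-a)\le16Da .$$
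In either case $2^k\ge(1-\delta)e^d/8$.

Together, the three lower bounds prove the theorem. ∎
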